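# Exactly When the Relative Similarity Statistic Is Asymptotically Normal

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models whose likelihoods are out of reach are often ranked by the maximum mean discrepancy (MMD) between their samples and held-out data. The relative similarity test of Bounliphone et al. (2016) attaches a $p$-value to such a ranking, using a joint central limit theorem for two correlated MMD estimates. We determine exactly when that theorem holds. For an integrable kernel and samples of size proportional to $m$, the estimates are jointly asymptotically normal at rate $\sqrt m$ if and only if the witness functions are square integrable and the kernel matrices, with their diagonals removed, have Frobenius norm $o_P(m^{3/2})$. This is strictly weaker than the known $4/3$-moment condition, and it can hold when the kernel has no moment of order above one. We also characterize asymptotic normality, under arbitrary centering and scaling, for the test statistic alone and for every non-degenerate U-statistic of order two with an integrable kernel. Whenever such a statistic is asymptotically normal, its studentized version is asymptotically standard normal, even where Hoeffding's variance formula is wrong.

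## 1 Introduction

Many generative models can be sampled easily but have no tractable likelihood, so they must be compared through their samples. A common criterion is the MMD (Gretton et al., 2012). Two popular versions use unbounded kernels: the kernel inception distance (Bińkowski et al., 2018) and the energy distance (Sejdinovic et al., 2013). Both data and imperfect models can produce heavy-tailed output, so it matters which distributions a significance test for such comparisons can handle.

Bounliphone et al. (2016) test whether one of two models is closer than the other to a reference distribution. Their main result, Theorem 2 of their paper, says that the two unbiased MMD estimates are jointly asymptotically normal. It is stated for kernels with finite expectations, but its derivation uses the theory of Hoeffding (1948), which needs second moments. Under first moments alone the statement is false (Example 1). Later relative tests also rest on second-moment theory (Jitkrittum et al., 2018; Kanagawa et al., 2023). Wei et al. (2026) allow arbitrary sample sizes, assuming $Ek(w,w)<\infty$.

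The weakest sufficient condition we know of comes from the theory of U-statistics. It asks for a square-integrable projection and a kernel with a moment of order $4/3$ (Koroljuk and Borovskich, 1994, Chapter 4; Giné and Zinn, 1992). Studentized statistics have been treated under a moment of order $5/3$ (Csörgő et al., 2008; Nasari, 2009). Necessary and sufficient conditions are known for the limit theorem in the completely degenerate case (Giné and Zinn, 1994) and for strong laws (Latała and Zinn, 2000). We are not aware of any for the non-degenerate central limit theorem that the relative test uses.

In this work we give such conditions. For the joint law, the criterion involves only the witness functions and the Frobenius norms of the kernel matrices. It also implies consistency of the variance estimate. For the test statistic alone we allow any centering and scaling, and we show that asymptotic normality by itself makes the test valid.

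Several tools are borrowed. Giné and Zinn (1994) obtain their converse by randomizing signs, as we do. Our criterion for a double sum of squares to be small (Lemma 1) is of a kind found in Kallenberg and Szulga (1989) and Latała and Zinn (2000). The link between normality and sums of squares is Raikov's. We add two arguments. A comparison across sample sizes shows that a light-tailed limit forces the kernel matrix to be small. Positive definiteness then controls the part of the distribution that is too rare to appear in the sample.

Section 2 fixes notation and Section 3 states the results. Section 4 gives three synthetic examples, and Section 5 treats the unbounded kernels used in practice. The main proofs are in the appendices.

## 2 Background Material

Let $k$ be a measurable positive definite kernel, meaning that its Gram matrices are symmetric and positive semidefinite. We observe independent i.i.d. samples of sizes $m,n,r$ from a reference law $P_x$ and two model laws $P_y,P_z$. Put $Q_y=(P_x+P_y)/2$ and $Q_z=(P_x+P_z)/2$. Our only standing assumption is that the expectations defining the two MMDs exist:
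$$k\in L^1(Q_y\otimes Q_y)\cap L^1(Q_z\otimes Q_z).$$
We write $Ph(v)=\int h(v,w)\,dP(w)$ for a kernel $h$, and $Pf=\int f\,dP$ for a function $f$.

**Definition 1** (Gretton et al., 2012). The witness function and the squared MMD of the first model are
$$f_y=P_xk-P_yk,\qquad M_y=P_xf_y-P_yf_y.$$
The unbiased estimate of $M_y$ is
$$\hat M_y=\frac{\sum_{i\ne j}k(x_i,x_j)}{m(m-1)}+\frac{\sum_{i\ne j}k(y_i,y_j)}{n(n-1)}-\frac{2\sum_{i,j}k(x_i,y_j)}{mn}.$$
We define $f_z$, $M_z$ and $\hat M_z$ in the same way.

One notation covers these estimates and their difference. Take $J$ independent i.i.d. samples from laws $P_a$, with disjoint index sets $I_a$, sizes $n_a\ge2$ and empirical measures $\hat P_a$. Call the pooled observations $W_i$ and put $Q=J^{-1}\sum_aP_a$. For a symmetric $h\in L^1(Q\otimes Q)$, let $\hat h_b(i)$ be the average of $h(W_i,W_j)$ over $j\in I_b\setminus\{i\}$. Define
$$U_{ab}(h)=\frac1{n_a}\sum_{i\in I_a}\hat h_b(i),\qquad U(h)=\sum_{a,b}U_{ab}(h),\qquad\theta(h)=EU(h).$$
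For $J=1$ this is the ordinary U-statistic of order two. Its influence function, linear term and empirical influence values are
$$g=2\sum_bP_bh,\qquad L(h)=\sum_a(\hat P_a-P_a)g,\qquad\hat g_i=2\sum_b\hat h_b(i).$$

For a vector $\gamma$ with mean $\bar\gamma_a$ on $I_a$, put $\operatorname{se}(\gamma)^2=\sum_an_a^{-2}\sum_{i\in I_a}(\gamma_i-\bar\gamma_a)^2$. For a function we use its values at the $W_i$. The standard error and the off-diagonal Frobenius norm are
$$\hat\sigma(h)=\operatorname{se}(\hat g),\qquad F(h)=\Big(\sum_{i\ne j}h(W_i,W_j)^2\Big)^{1/2}.$$

To recover the MMD, label each observation by its sample. Set $h_y((a,v),(b,w))=\iota_a\iota_bk(v,w)$ with $(\iota_x,\iota_y,\iota_z)=(1,-1,0)$, and define $h_z$ with $(1,0,-1)$. Both kernels are positive definite, and $U(h_y)=\hat M_y$, $U(h_z)=\hat M_z$. With a tilde marking a zeroed diagonal,
$$F(h_y)^2=\|\tilde K_{xx}\|_F^2+\|\tilde K_{yy}\|_F^2+2\|K_{xy}\|_F^2.$$
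For equal sample sizes, $\hat\sigma^2$ is the plug-in variance estimate of Bounliphone et al. (2016), up to a factor tending to one.

We will use the classical normal convergence criterion together with Raikov's theorem.

**Theorem 1** (Gnedenko and Kolmogorov, 1954, §§25–28). *Let $(\zeta_i)$ be a triangular array, independent within rows, with $\max_iP(|\zeta_i|>\varepsilon)\to0$ for every $\varepsilon>0$. Put $\mu_i=E\zeta_i1\{|\zeta_i|\le1\}$ and suppose $\sum_i\mu_i^2\to0$. For $v>0$ the following are equivalent.*

*(a) $\sum_i\zeta_i$, suitably centered, converges in law to $\mathcal N(0,v)$.*

*(b) $\sum_i\zeta_i^2\to v$ in probability.*

*(c) $\sum_iP(|\zeta_i|>\varepsilon)\to0$ for every $\varepsilon>0$, and $\sum_iE\zeta_i^21\{|\zeta_i|\le1\}\to v$.*

*The centering in (a) may be taken to be $\sum_i\mu_i$.*

## 3 Exact conditions for the joint asymptotic distribution and the resulting test

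The size of a kernel matrix can be read off from the underlying distribution. For an integer $l$ and a threshold $B>0$, put
$$\phi=\min(1,h^2/B^2),\qquad A=\{v:\ l\,Q\phi(v)\le1\},$$
$$\Psi_{h,Q}(l,B)=l\,Q(A^c)+l^2\iint_{A\times A}\phi\,dQ\,dQ.\tag{1}$$
The first term counts observations whose whole row is large. The second measures the rest of the matrix.

**Theorem 2.** *Let $n$ and $r$ be functions of $m$ with $m/n\to\rho_y$ and $m/r\to\rho_z$, where $\rho_y,\rho_z\in(0,\infty)$. The following are equivalent.*

*(i) $\sqrt m\,(\hat M_y-M_y,\ \hat M_z-M_z)$ converges to a Gaussian law, possibly singular.*

*(ii) For some constants $c_m\in\mathbb R^2$, $\sqrt m\,((\hat M_y,\hat M_z)-c_m)$ converges in law to some $\Xi$ with $P(|\Xi|>u)=o(u^{-4/3})$.*

*(iii) $f_y\in L^2(Q_y)$, $f_z\in L^2(Q_z)$, and $F(h_y)+F(h_z)=o_P(m^{3/2})$.*

*(iv) $f_y\in L^2(Q_y)$, $f_z\in L^2(Q_z)$, and $\Psi_{k,Q_y}(l,l^{3/2})+\Psi_{k,Q_z}(l,l^{3/2})\to0$ as $l\to\infty$.*

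*The limit in (i) is then $\mathcal N(0,\Sigma)$, with*
$$\Sigma=4\begin{pmatrix}\operatorname{Var}_{P_x}f_y+\rho_y\operatorname{Var}_{P_y}f_y&\operatorname{Cov}_{P_x}(f_y,f_z)\\ \operatorname{Cov}_{P_x}(f_y,f_z)&\operatorname{Var}_{P_x}f_z+\rho_z\operatorname{Var}_{P_z}f_z\end{pmatrix}.$$
*Moreover, suppose (iv) holds and $N_0=\min(m,n,r)\to\infty$, with no restriction on the ratios. Then every linear combination $h$ of $h_y$ and $h_z$ satisfies*
$$U(h)=\theta(h)+L(h)+o_P(N_0^{-1/2}),\qquad\hat\sigma(h)^2=\operatorname{Var}L(h)+o_P(N_0^{-1}).\tag{2}$$

The proof is in Appendix A. Statement (i) is the conclusion of Bounliphone et al. (2016, Theorem 2), so for integrable kernels its hypotheses cannot be weakened beyond (iv). Statement (ii) shows that a non-Gaussian limit cannot have a finite moment of order $4/3$.

The known $4/3$-moment condition is the case $k_2=0$ of the next proposition.

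**Proposition 1.** *Suppose $|k(v,w)|\le k_1(v,w)+k_2(v,w)+k_2(w,v)$, where $k_1\in L^{4/3}(Q\otimes Q)$ and $\int\|k_2(v,\cdot)\|_{L^2(Q)}\,dQ(v)<\infty$. Then $\Psi_{k,Q}(l,l^{3/2})\to0$.*

We now turn to the test.

**Problem 1** (Relative similarity). At level $\alpha$, test $\mathcal H_0:M_y\le M_z$ against $\mathcal H_1:M_y>M_z$.

With $h=h_y-h_z$ and $\Phi$ the standard normal distribution function, the $p$-value is
$$p=\Phi\big(-U(h)/\hat\sigma(h)\big).\tag{3}$$
By (2), it is asymptotically valid whenever the joint limit theorem holds and $\Sigma_{11}+\Sigma_{22}-2\Sigma_{12}>0$.

The difference $\hat M_y-\hat M_z$ can also be asymptotically normal when the joint theorem fails, because the block $\tilde K_{xx}$ cancels or because the scaling is not $\sqrt m$. The next theorem covers both situations. It applies to any symmetric integrable $h$, positive definite or not, and to any number of samples. A positive sequence $\ell$ is slowly varying if $\ell(N')/\ell(N)\to1$ uniformly over $N\le N'\le2N$.

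**Theorem 3.** *Let $n_a=\lambda_aN$ for fixed positive integers $\lambda_a$. Suppose that, for some $a$, the influence function $g$ is not $P_a$-almost surely constant. For any positive sequence $\tau_N$, the following are equivalent.*

*(i) $(U(h)-c_N)/\tau_N\to\mathcal N(0,1)$ in law for some constants $c_N$.*

*(ii) $\sqrt N\tau_N$ is slowly varying and bounded away from zero, $\hat\sigma(h)/\tau_N\to1$ in probability, and $F(h)=o_P(N^2\tau_N)$.*

*In that case one may take $c_N=\theta(h)$, and*
$$\frac{U(h)-\theta(h)}{\hat\sigma(h)}\xrightarrow{d}\mathcal N(0,1).$$
*If $h$ is positive definite, (i) and (ii) are also equivalent to*

*(iii) $L(h)/\tau_N\to\mathcal N(0,1)$ in law and $F(h)=o_P(N^2\tau_N)$.*

The proof is in Appendix B. For $h=h_y-h_z$, statement (i) therefore implies that the test (3) rejects with probability tending to $0$, $\alpha$ or $1$ according as $M_y<M_z$, $M_y=M_z$ or $M_y>M_z$. For $h=h_y$, statement (iii) extends the criterion of Theorem 2 to witness functions of infinite variance.

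## 4 Synthetic examples

In each example an observation is a pair $(u,\xi)$ of independent components, the kernel is $k=uu'+\kappa(\xi,\xi')$, and $m=n=r=N$. The first component is normal with variance one and mean $0$, $1$, $-1$ under $P_x$, $P_y$, $P_z$. The second contributes nothing to the witness functions. Hence $f_y=-u$, $f_z=u$ and $M_y=M_z=1$. Hoeffding's formula gives the variance $24$ for $\sqrt N(\hat M_y-\hat M_z)$. The term $uu'$ contributes only $O_P(N)$ to the Frobenius norms.

**Example 1 (integrability is not enough).** We use a standard product kernel. Let $\kappa=\xi\xi'$, where under all three laws $\xi$ is symmetric with $P(|\xi|>s)=s^{-4/3}$ for $s\ge1$. The kernel has all moments of order below $4/3$. With probability tending to $1-2/e$, at least two reference observations have $|\xi|>N^{3/4}$. Thus Theorem 2(iii) fails, and there is no Gaussian limit at rate $\sqrt N$.

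**Example 2 (no moment above the first is needed).** Let $d_j=2^{8j}$ for $j\ge1$, and let $H_j$ be a Hadamard matrix of order $d_j$. Under all three laws, $\xi$ takes values in a disjoint union of sets $C_j,C_j'$ with $d_j$ points each. It is uniform within each set, and $P(C_j)=c2^{-j}$, $P(C_j')=cj^{-4}$ for a normalizing constant $c$. Let $\kappa$ vanish between different $j$, and on $C_j\cup C_j'$ let it be
$$2^j\begin{pmatrix}\sqrt{d_j}\,I&H_j\\H_j^{T}&\sqrt{d_j}\,I\end{pmatrix}.$$
This matrix is positive semidefinite because $\|H_j\|_{\rm op}=\sqrt{d_j}$.

The diagonal blocks form a kernel in $L^{4/3}$, since $\sum_j(2^j\sqrt{d_j})^{4/3}/d_j<\infty$. The restriction $k_2$ of $|\kappa|$ to $\bigcup_jC_j\times C_j'$ has $\int\|k_2(v,\cdot)\|_2\,dQ=c^{3/2}\sum_jj^{-2}<\infty$. By Proposition 1, the joint limit theorem holds and the test is valid. Yet $E|\kappa|^p\ge c^2\sum_j2^{(p-1)j}j^{-4}=\infty$ for every $p>1$.

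**Example 3 (a normal limit with a different variance).** Let $\kappa$ be the inner product on $\ell_2$, with standard basis $(e_j)$. Put $q_j=8^{-j}$ and $\pi_j=16^{-j}$ for $j\ge1$.

- Under $P_x$, let $\xi=\pm(jq_j)^{-1}e_j$ with probability $q_j$ and a fair sign. Otherwise let $\xi=0$.
- Under $P_y$, draw $T$ with $P(T=j)=\pi_j$, and $T=0$ otherwise. Let $\xi_j=\sqrt{jq_j}\,(1-1\{T=j\}/\pi_j)$.
- Under $P_z$, let $\xi=0$.

The mean of $|\kappa|$ is $\sum_jj^{-2}$ under $P_x\otimes P_x$, and at most $2\sum_j\sqrt{q_j/j}$ under $P_x\otimes P_y$. Under $P_y$ we have $E\|\xi\|^{4/3}<\infty$, because $\sum_j\pi_j^{-1/3}(jq_j)^{2/3}<\infty$. All projections of $\kappa$ vanish almost everywhere. Proposition 1 and Lemma 3, applied to the single sample from $P_y$, give $U_{yy}(\kappa)=o_P(N^{-1/2})$.

The only other contribution of $\kappa$ to $\hat M_y-\hat M_z$ is $-2U_{xy}(\kappa)$, and
$$\sqrt N\,U_{xy}(\kappa)=\sum_jj^{-1/2}X_jY_j.$$
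Here $X_j$ is the signed count of reference observations of type $j$, divided by $\sqrt{Nq_j}$, and $Y_j=1-\#\{i:T_i=j\}/(N\pi_j)$. The $X_j$ are orthonormal and independent of the $Y_j$. Also $E|Y_j|\le2$ and $EY_j^2\le1/(N\pi_j)$.

Put $s=\log_2N$ and $\omega=s^{1/4}$.

- The terms with $j\le s/4$ have total variance $O(1/s)$.
- The terms within $\omega$ of $s/4$ or $s/3$ have total $L^1$ norm $O(\omega/\sqrt s)$.
- With probability tending to one, $Y_j=1$ for all $j>s/4+\omega$ and $X_j=0$ for all $j>s/3+\omega$.

What remains is $\sum j^{-1/2}X_j$ over $s/4+\omega<j<s/3-\omega$. This is a sum of $N$ independent symmetric variables, each bounded by $8^{-\omega/2}$, whose total variance tends to $\log(4/3)$. Lindeberg's theorem gives
$$\sqrt N(\hat M_y-\hat M_z)\xrightarrow{d}\mathcal N\big(0,\ 24+4\log(4/3)\big).$$
Hoeffding's formula is therefore finite but wrong. By Theorem 3, $N\hat\sigma^2$ converges to the correct variance, and the test is still calibrated.

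## 5 Model Selection with Unbounded Kernels

### 5.1 Polynomial and distance kernels

For two standard families the criterion reduces to a tail condition on a single observation.

**Corollary 1.** *Let $k$ have finite rank, or let $k(v,w)=(|v|+|w|-|v-w|)/2$ on $\mathbb R^d$. Then Theorem 2(i) holds if and only if $f_y\in L^2(Q_y)$, $f_z\in L^2(Q_z)$, and*
$$P_a\big(k(w,w)>u\big)=o(u^{-2/3})\qquad\text{for }a=x,y,z.\tag{4}$$

For the energy distance, (4) reads $P_a(|w|>u)=o(u^{-2/3})$. For the cubic kernel of the kernel inception distance, it reads $P_a(|w|>u)=o(u^{-4})$. In both cases the condition on the witness functions is a separate requirement.

### 5.2 Discussion

Positive definiteness is what separates the two theorems. For a single MMD, a small kernel matrix makes the statistic equivalent to its linear term. The difference of two MMDs has an indefinite kernel, and Example 3 shows that this equivalence can then fail. The empirical variance remains correct because the statistic is linear in a truncated influence function, and that function is what $\hat g$ estimates.

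Our results concern a fixed kernel and fixed distributions, as does the theorem they sharpen. For bounded kernels the conditions of Theorem 2 hold automatically. We give no convergence rate and no guarantee near degeneracy. We also leave open whether the studentized statistic can be asymptotically normal when the unstudentized one is not.

## 6 Conclusion

We have found the exact range of validity of the joint limit theorem behind the relative similarity test. Its conditions are square integrability of the witness functions and a Frobenius bound on the kernel matrices. The same conditions make the variance estimate consistent. More generally, for a non-degenerate statistic and samples in fixed proportions, asymptotic normality under any scaling already makes the test valid.

## Appendix A. Detailed Derivations for the Joint Distribution

**Notation.** We use the general setting of Section 2. Norms $\|\cdot\|_p$ refer to $Q$ or $Q\otimes Q$, and $p_a=dP_a/dQ\le J$. The letters $t,t'$ range over large powers of two.

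A *scale* is a positive sequence with $\tau_{2t}/\tau_t\to2^{-1/2}$. For a scale, $\sum_{t'\ge t}\tau_{t'}=O(\tau_t)$ and $\sum_{t'\ge t}\sqrt{\tau_{t'}}=O(\sqrt{\tau_t})$. We put $B_t=t^2\tau_t$ and consider the condition
$$\Psi_{h,Q}(t,B_t)\to0.\tag{F}$$

Two elementary facts are used repeatedly. First, let $S=\sum c_i\epsilon_i$ or $S=\sum c_{ij}\epsilon_i\epsilon_j'$, with independent fair signs. Then $ES^4\le9(ES^2)^2$, so the Paley–Zygmund inequality gives
$$P\big(S^2\ge\tfrac12ES^2\big)\ge1/36.\tag{5}$$
Second, for i.i.d. $V_i$ and integrable $u\ge0$,
$$\sum_{i\le l}u(V_i)^2\le\max_{i\le l}u(V_i)\sum_{i\le l}u(V_i)=o_P(l^2).\tag{6}$$

### A.1 Size of the kernel matrix

**Lemma 1.** *Let $l\to\infty$ along any sequence, let $B>0$ vary along it, and suppose $n_a\asymp l$ for all $a$. The following are equivalent, and they are unaffected if $l$ and $B$ are replaced by sequences of the same orders.*

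*(a) For all $a,b$, $\sum_{i,j\le l}h(V_i,Z_j)^2=o_P(B^2)$, where the $V_i\sim P_a$ and $Z_j\sim P_b$ are independent.*

*(b) The same holds with $V_i,Z_j\sim Q$.*

*(c) $\Psi_{h,Q}(l,B)\to0$.*

*(d) The right side of (1) tends to zero for some choice of measurable sets $A$.*

*(e) $F(h)=o_P(B)$.*

*Proof.* A draw from $Q$ is obtained by choosing at random among one draw from each $P_a$. Hence (a) implies (b).

Assume (b), and take $\phi$ and $A$ as in (1). Then $\sum_{i,j}\phi(V_i,Z_j)\to0$ in probability. If some $V_i$ lies outside $A$, its row sum has conditional mean $\mu>1$ and variance at most $\mu$. By Paley–Zygmund, that row sum exceeds $1/2$ with conditional probability at least $1/8$. Therefore $1-Q(A)^l\to0$, that is, $lQ(A^c)\to0$.

Next let $S=\sum_{i,j}(\phi1_{A\times A})(V_i,Z_j)$ and $\mu=ES$. By the definition of $A$, distinct pairs sharing a row contribute at most $\mu$ to $ES^2$, and so do distinct pairs sharing a column. Thus $ES^2\le\mu^2+3\mu$ and $P(S\ge\mu/2)\ge\mu/(4\mu+12)$. Since $S\to0$ in probability, $\mu\to0$. This proves (c), which implies (d).

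Under (d), any $O(l)$ observations all lie in $A$ with probability tending to one. The sum of $\phi1_{A\times A}$ over their distinct pairs has mean tending to zero. This gives (a) and (e).

Condition (d) is plainly unaffected by changing $l$ and $B$ within their orders. Finally, splitting each sample in two shows that (e) implies (a) with $\lfloor\min_an_a/2\rfloor$ in place of $l$. ∎

### A.2 Linearization

Define the Hoeffding remainder and the error in the row means by
$$R_{ab}(h)=U_{ab}(h)-\hat P_aP_bh-\hat P_bP_ah+P_aP_bh,$$
$$T_{ab}(h)=\frac1{n_a}\Big(\sum_{i\in I_a}\big(\hat h_b(i)-P_bh(W_i)\big)^2\Big)^{1/2}.$$
Direct expansion and the triangle inequality for the seminorm $\operatorname{se}$ give
$$U(h)-\theta(h)-L(h)=\sum_{a,b}R_{ab}(h),\qquad|\hat\sigma(h)-\operatorname{se}(g)|\le2\sum_{a,b}T_{ab}(h).\tag{7}$$
Both $|R_{ab}|$ and $T_{ab}$ are subadditive in $h$, and
$$E|R_{ab}(h)|+ET_{ab}(h)\le C\min\Big\{\frac{\|h\|_2}{\sqrt{n_an_b}},\ \|h\|_1\Big\}.\tag{8}$$
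For the first bound, $R_{ab}$ averages doubly centered terms that are uncorrelated over unordered pairs, and each $\hat h_b(i)$ is conditionally an i.i.d. mean. For the second, use the triangle inequality and bound the Euclidean norm in $T_{ab}$ by the sum of absolute values.

**Lemma 2.** *Let $\tau$ be a scale and let $h$ satisfy (F). There are increasing sets $G_t$ with $tQ(G_t^c)\to0$ such that $h_t=h1_{G_t\times G_t}$ splits into symmetric parts*
$$h_t=h_t'+h_t'',\qquad\|h_t'\|_2=o(t\tau_t),\qquad\|h_t''\|_1=o(\tau_t).\tag{9}$$
*Consequently, if $t\asymp\max(n_a,n_b)$,*
$$|R_{ab}(h_t)|+T_{ab}(h_t)=o_P\Big(\tau_t\sqrt{t/\min(n_a,n_b)}\Big).\tag{10}$$

*Proof.* Let $A_t$ be the set in (1) for $(t,B_t)$, and put $\eta_t=\sup_{t'\ge t}\Psi_{h,Q}(t',B_{t'})$, which tends to zero. Set $G_t=\bigcap_{t'\ge t}A_{t'}$. Then $Q(G_t^c)\le2\eta_t/t$.

Let $h_t'=h_t1\{|h|\le B_t\}$. By (1), $\|h_t'\|_2^2\le\eta_tB_t^2/t^2=\eta_tt^2\tau_t^2$. For each $t'\ge t$, the part of $G_t\times G_t$ where $|h|>B_{t'}$ has measure at most $\eta_t/t'^2$. Hence
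$$\|h_t''\|_1\le\eta_t\sum_{t'\ge t}B_{2t'}/t'^2=O(\eta_t\tau_t).$$
Now apply (8) to the two parts. ∎

The samples lie in $G_t$ with probability tending to one, but the discarded set still enters $\theta$ and $g$. For a positive definite kernel, its effect on the remainder is negligible.

**Lemma 3.** *If $h$ is also positive definite, then (10) holds with $h$ in place of $h_t$.*

*Proof.* For bounded functions put $\langle\psi,\chi\rangle_h=\iint h(v,w)\psi(v)\chi(w)\,dQ(v)\,dQ(w)$. This form is nonnegative. Indeed, if $\psi$ is supported where $h(v,v)$ is bounded, take the expectation of $l^{-2}\sum_{i,j\le l}\psi(V_i)\psi(V_j)h(V_i,V_j)\ge0$ and let $l\to\infty$. Dominated convergence then gives the general case. The seminorm $\|\cdot\|_h$ therefore obeys the triangle and Cauchy–Schwarz inequalities.

*The discarded mass.* Put $\chi_b=p_b1_{G_t^c}$. For the shell $S=G_{2t'}\setminus G_{t'}$, (9) gives
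$$\|p_b1_S\|_h^2\le J^2\big(\|h_{2t'}'\|_2\,Q(S)+\|h_{2t'}''\|_1\big)=o(\tau_{t'}).$$
The shells with $t'\ge t$ cover $G_t^c$ up to a null set. The triangle inequality and dominated convergence yield
$$\|\chi_b\|_h^2=o(\tau_t).\tag{11}$$

*Its effect on the row means.* Put $\gamma_b(v)=1_{G_t}(v)\int h(v,w)\chi_b(w)\,dQ(w)$. Let $\psi$ be $\gamma_b$ clipped to $[-t\tau_t,t\tau_t]$, and let
$$\Lambda=\int\psi\gamma_b\,dQ=\langle\psi,\chi_b\rangle_h.$$
Then $\|\psi\|_2^2\le\Lambda<\infty$, and $\psi$ is supported in $G_t$. Cauchy–Schwarz, (9) and (11) give
$$\Lambda^2\le\|\chi_b\|_h^2\big(\|h_t'\|_2\,\Lambda+t^2\tau_t^2\|h_t''\|_1\big)=o(t\tau_t^2)\,\Lambda+o(t^2\tau_t^4).$$
Hence $\Lambda=o(t\tau_t^2)$. Split $\gamma_b=\gamma_b'+\gamma_b''$ according to whether or not $|\gamma_b|\le t\tau_t$. Then
$$\|\gamma_b'\|_2\le\sqrt\Lambda=o(\sqrt t\,\tau_t),\qquad\|\gamma_b''\|_1\le\Lambda/(t\tau_t)=o(\tau_t).\tag{12}$$

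*Conclusion.* With probability tending to one, samples $a$ and $b$ lie in $G_t$. On that event,
$$R_{ab}(h)-R_{ab}(h_t)=-(\hat P_a-P_a)\gamma_b-(\hat P_b-P_b)\gamma_a+\langle\chi_a,\chi_b\rangle_h,$$
$$T_{ab}(h)\le T_{ab}(h_t)+\frac1{n_a}\Big(\sum_{i\in I_a}\gamma_b(W_i)^2\Big)^{1/2}.$$
Each term involving $\gamma_b$ has expected absolute value at most $C(\|\gamma_b'\|_2/\sqrt{n_a}+\|\gamma_b''\|_1)$, and symmetrically for $\gamma_a$. Now use (10), (11) and (12). ∎

### A.3 A light-tailed limit forces a small kernel matrix

**Lemma 4.** *Let $\tau$ be a scale with $\inf_t\sqrt t\,\tau_t>0$, and let $n_a\asymp t$. Suppose $(U(h)-c_t)/\tau_t$ converges in law to $\Xi$, where $P(|\Xi|>u)=o(u^{-4/3})$. Then $h$ satisfies (F).*

*Proof.* Fix $a,b$. For independent $V_i,V_i'\sim P_a$ and $Z_j,Z_j'\sim P_b$, put
$$H_{ij}=h(V_i,Z_j)-h(V_i',Z_j)-h(V_i,Z_j')+h(V_i',Z_j'),\qquad D_l=\sum_{i,j\le l}H_{ij}.$$
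Fix a negative power of two $\delta$ with $2\delta t\le\min_an_a$ for all large $t$, and let $l=\delta t$.

*Step 1: the second difference vanishes.* Choose two disjoint sets of $l$ indices, one in $I_a$ and one in $I_b$. Compute $U(h)$ after resampling neither set, the first, the second, or both. The sum of these four statistics with signs $+,-,-,+$ has the law of $D_l$ times a constant of order $t^{-2}$. The centering cancels. Since $B_{Kt}/B_t\to K^{3/2}$ for every power of two $K$,
$$\limsup_tE\min(1,D_{\delta t}^2/B_{Kt}^2)\le C\,E\min(1,\Xi^2/K^3),$$
with $C$ independent of $K$.

Split $D_{Kl}$ into $K^2$ square blocks $D^{pq}$, each distributed as $D_l$. Exchanging primed and unprimed variables shows that the array $(D^{pq})$ has the law of $(\epsilon_p\epsilon_q'D^{pq})$. Jensen's inequality over the signs gives, for any $B$,
$$E\min(1,D_{Kl}^2/B^2)\le E\min\Big(1,\sum_{p,q}(D^{pq})^2/B^2\Big)\le K^2E\min(1,D_l^2/B^2).$$
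Combining the two displays and renaming $Kt$ as $t$,
$$\limsup_tE\min(1,D_{\delta t}^2/B_t^2)\le CK^2E\min(1,\Xi^2/K^3)=\frac CK\int_0^{K^{3/2}}2uP(|\Xi|>u)\,du.$$
The right side tends to zero as $K\to\infty$, so $D_l=o_P(B_t)$. Since $(H_{ij})$ has the law of $(\epsilon_i\epsilon_j'H_{ij})$, (5) gives $\sum_{i,j\le l}H_{ij}^2=o_P(B_t^2)$.

*Step 2: removing the differences.* Put $u=\sum_cP_c|h|$ and
$$u_{ij}=u(V_i)+u(Z_j)+\sum_cP_cu,\qquad e_{ij}=\big(|h(V_i,Z_j)|-2u_{ij}\big)_+.$$
Condition on the unprimed variables. Then $E|H_{ij}-h(V_i,Z_j)|\le u_{ij}$, so $|H_{ij}|\ge e_{ij}$ with probability at least $1/2$. The variable $\sum e_{ij}^21\{|H_{ij}|\ge e_{ij}\}$ is at most $\sum e_{ij}^2$, and its mean is at least half of that. Hence $\sum H_{ij}^2\ge\frac14\sum e_{ij}^2$ with conditional probability at least $1/3$.

It follows that $\sum e_{ij}^2=o_P(B_t^2)$. By (6), $\sum u_{ij}^2=o_P(t^3)=o_P(B_t^2)$. Thus Lemma 1(a) holds, and (F) follows. ∎

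### A.4 Proof of Theorem 2

Take $\tau_t=t^{-1/2}$. Apply Lemma 1 to $h_y$ with three samples, and to $k$ with the two samples from $P_x$ and $P_y$. The Frobenius norm is the same in both cases. So $F(h_y)=o_P(m^{3/2})$ is equivalent both to $\Psi_{k,Q_y}(l,l^{3/2})\to0$ and to (F) for $h_y$. The same holds for $h_z$, and (iii) is therefore equivalent to (iv).

Assume (F) for $h_y$ and $h_z$. Apply Lemma 3 to each pair $(a,b)$, with its own $t\asymp\max(n_a,n_b)$. All the $R_{ab}$ and $T_{ab}$ are then $o_P(N_0^{-1/2})$, whatever the ratios of the sample sizes. By subadditivity and (7), every linear combination $h$ of $h_y,h_z$ satisfies
$$U(h)=\theta(h)+L(h)+o_P(N_0^{-1/2}),\qquad\hat\sigma(h)=\operatorname{se}(g)+o_P(N_0^{-1/2}).\tag{13}$$

Under (iv), $g$ is square integrable, so $\operatorname{se}(g)^2=\operatorname{Var}L(h)+o_P(N_0^{-1})$. This proves (2). Since
$$L(h_y)=2(\hat P_x-P_x)f_y-2(\hat P_y-P_y)f_y,$$
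and likewise for $h_z$, the ordinary central limit theorem gives (i) with limit $\mathcal N(0,\Sigma)$. Clearly (i) implies (ii).

Assume (ii). Lemma 4, applied to each coordinate, gives (F) for $h_y$ and $h_z$, and hence (13). Thus $\sqrt m\,L(h_y)$ is tight after centering. Subtracting an independent copy gives a tight sum of two independent symmetric terms, so each term is tight. In particular, $m^{-1/2}\sum_i(f_y(x_i)-f_y(x_i'))$ is tight.

By (5), so is $m^{-1}\sum_i(f_y(x_i)-f_y(x_i'))^2$. The strong law for nonnegative variables forces $E(f_y(x)-f_y(x'))^2<\infty$, whence $f_y\in L^2(P_x)$. The same argument treats $f_y$ under $P_y$, and $f_z$ under $P_x$ and $P_z$. This proves (iii). ∎

### A.5 Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* We check Lemma 1(b) with $B=l^{3/2}$. Since $l^2\min(1,k_1^2/l^3)\le|k_1|^{4/3}$, dominated convergence gives $E\sum_{i,j}\min(1,k_1(V_i,Z_j)^2/l^3)\to0$. Given the $V_i$, the mean of $\sum_{i,j}k_2(V_i,Z_j)^2$ is $l\sum_i\|k_2(V_i,\cdot)\|_2^2$, which is $o_P(l^3)$ by (6). The transposed term is handled in the same way. ∎

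*Proof of Corollary 1.* Let $Q$ be $Q_y$ or $Q_z$. Under (4),
$$lE\min\big(1,k(V,V)/l^{3/2}\big)=l^{-1/2}\int_0^{l^{3/2}}Q\big(k(v,v)>u\big)\,du\to0.$$
Thus $\sum_{i\le l}k(V_i,V_i)=o_P(l^{3/2})$, and $k(v,w)^2\le k(v,v)k(w,w)$ gives Lemma 1(b).

For the converse, partition the unit sphere into finitely many sets of diameter at most one. Use the sphere of the feature space for a finite-rank kernel, and that of $\mathbb R^d$ for the distance kernel. Sorting points by direction gives finitely many cells, within each of which
$$k(v,w)\ge\tfrac12\min\{k(v,v),k(w,w)\}.$$
For the distance kernel this uses $|v-w|\le\max(|v|,|w|)$ within a cell.

If (4) fails, then for $Q=Q_y$ or $Q=Q_z$ and along a subsequence, some cell meets $\{k(v,v)>l^{3/2}\}$ in mass at least $c/l$. With probability bounded away from zero, some $V_i$ and some $Z_j$ both fall in that set. Then $k(V_i,Z_j)\ge l^{3/2}/2$, so Lemma 1(b) fails. Theorem 2 completes the proof. ∎

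## Appendix B. Calibration of the Test under Arbitrary Scaling

We prove Theorem 3. Write $U_N$, $\hat\sigma_N$ and $\theta$ for $U(h)$, $\hat\sigma(h)$ and $\theta(h)$, and put $B_N=N^2\tau_N$.

### B.1 The possible scalings

**Lemma 5.** *Under Theorem 3(i), $\inf_N\sqrt N\tau_N>0$, and $(\tau_t)$ is a scale.*

*Proof.* Take an independent copy $(W_i')$ of the data and fair signs $\epsilon_i$. Let $U^\epsilon$ be the statistic computed from $W_i$ where $\epsilon_i=1$ and from $W_i'$ elsewhere. Then $U^\epsilon$ and $U^{-\epsilon}$ are independent copies of $U_N$. Since $U^\epsilon$ has degree at most two in the signs, $U^\epsilon-U^{-\epsilon}=\sum_i\epsilon_id_i$, where for $i\in I_a$
$$n_ad_i=\sum_b\frac1{|I_b\setminus\{i\}|}\sum_{j\in I_b\setminus\{i\}}\big[h(W_i,W_j)+h(W_i,W_j')-h(W_i',W_j)-h(W_i',W_j')\big].$$
By the conditional law of large numbers, $n_ad_i-(g(W_i)-g(W_i'))\to0$ in probability.

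Choose $a$ for which $g$ is not constant. For some $c>0$, with probability tending to one, at least $cn_a$ indices of $I_a$ have $n_a|d_i|>c$. Then $\sum_id_i^2\ge c^3/n_a$. Since $(U^\epsilon-U^{-\epsilon})/\tau_N$ is tight, (5) gives $\inf_N\sqrt N\tau_N>0$.

Next put
$$S_N=\sum_{a,b}\frac1{\lambda_a\lambda_b}\sum_{i\in I_a,\ j\in I_b,\ i\ne j}h(W_i,W_j).$$
Integrability gives $S_N/N^2-U_N=O_P(1/N)=o_P(\tau_N)$. Hence $S_N/B_N$, after centering, tends to $\mathcal N(0,1)$.

Take eight independent data sets, each of sizes $(\lambda_aN)$. Pooling the first $K\le8$ of them gives
$$S_{KN}=\sum_{p\le K}S^p+\sum_{p<q\le K}S^{pq},$$
where $S^p$ collects the pairs within data set $p$, and $S^{pq}$ the pairs between data sets $p$ and $q$. Each $S^{pq}$ is a copy of $S_{2N}$ minus two copies of $S_N$.

Center these variables accordingly and divide them by $\beta_N=(B_N^2+B_{2N}^2)^{1/2}$. The resulting array is tight. In any subsequential limit each entry is a sum of at most three Gaussian variables, so it has finite variance. The limiting array is invariant under relabeling the data sets, and entries with disjoint labels are independent. Counting pairs of entries with overlapping labels shows that the variance $v(K)$ of the limiting sum is a polynomial in $K$ of degree at most three, with no constant term.

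By convergence of types, $B_{KN}^2/\beta_N^2\to v(K)$ along the subsequence, including when $v(K)=0$. Since
$$(s-2)(s-4)(s-8)=s^3-14s^2+56s-64,$$
every such polynomial satisfies $v(8)-14v(4)+56v(2)-64v(1)=0$. Every subsequence has a further subsequence of this kind. So $b_j=B_{2^j}^2$ obeys
$$b_{j+3}-14b_{j+2}+56b_{j+1}-64b_j=\eta_j(b_j+b_{j+1}),\qquad\eta_j\to0.$$

We apply Poincaré's theorem (Elaydi, 2005, §8.2): if the coefficients of a linear recurrence converge, and the limiting characteristic roots have distinct moduli, then for any solution that is not eventually zero the ratio of consecutive terms converges to one of those roots. Hence $b_{j+1}/b_j$ tends to $2$, $4$ or $8$. The first part of the proof gives $b_j\ge c\,8^j$, so the limit is $8$. Equivalently, $\tau_{2t}/\tau_t\to2^{-1/2}$. ∎

### B.2 Proof of Theorem 3

Assume either (i) or (ii). In both cases $\tau$ is a scale, $\inf_N\sqrt N\tau_N>0$, and (F) holds. Under (i) this follows from Lemmas 5 and 4. Under (ii) it follows from the hypotheses and Lemma 1.

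*Reduction to independent sums.* Let $h_t$ be as in Lemma 2, with influence function $g_t$. Dominated convergence gives $g_t\to g$ in $L^1(Q)$. For $t\le N\le2t$ and $i\in I_a$, put
$$\zeta_i=\frac{g_t(W_i)-P_ag}{\lambda_at\tau_t},\qquad\mu_i=E\zeta_i1\{|\zeta_i|\le1\}.$$
Since $t\tau_t\to\infty$ and $g_t\to g$ in $L^1$, we have $E|\zeta_i|\to0$ and $\mu_i=o(1/(t\tau_t))$. Thus $\sum_i\mu_i^2=o(1/(t\tau_t^2))\to0$, and Theorem 1 applies to this array.

With probability tending to one, $h$ and $h_t$ agree on all pairs of observations. Also $\hat P_ag_t\to P_ag$ in probability. By (7) and (10),
$$U_N=e_t+\frac{t\tau_t}N\sum_i(\zeta_i-\mu_i)+o_P(\tau_t),\qquad\hat\sigma_N=\frac{t\tau_t}N\Big(\sum_i\zeta_i^2\Big)^{1/2}+o_P(\tau_t),\tag{14}$$
where
$$e_t=\theta(h_t)+\sum_aP_a(g-g_t)+\frac{t\tau_t}N\sum_i\mu_i.$$
The constant $e_t$ does not depend on $N$, because the sample sizes are proportional to $N$.

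Take $N=t$ in (14). Then (i) gives Theorem 1(a) with $v=1$, while (ii) gives Theorem 1(b) with $v=1$. In either case Theorem 1(c) holds. For general $N\in[t,2t]$, the sums in Theorem 1(c) are multiplied by $N/t$. Passing to subsequences on which $N/t$ converges, we obtain
$$\sqrt{N/t}\;\frac{U_N-e_t}{\tau_t}\xrightarrow{d}\mathcal N(0,1),\qquad\sqrt{N/t}\;\frac{\hat\sigma_N}{\tau_t}\xrightarrow{P}1\tag{15}$$
along every sequence with $t\to\infty$ and $t\le N\le2t$.

*The centering.* For $N=2t$, (15) applies both with $t$ and with $2t$. Comparing the two gives $e_{2t}-e_t=o(\tau_t)$. The law of large numbers for U-statistics gives $U_N\to\theta$ in probability, so $e_t\to\theta$. Summing over powers of two yields $e_t-\theta=o(\tau_t)$. We may therefore replace $e_t$ by $\theta$ in (15).

*Equivalence of (i) and (ii).* Under (i), convergence of types and (15) give $\sqrt N\tau_N/(\sqrt t\,\tau_t)\to1$ uniformly over $t\le N\le2t$. Hence $\sqrt N\tau_N$ is slowly varying and $\hat\sigma_N/\tau_N\to1$. Lemma 1 gives $F(h)=o_P(N^2\tau_N)$, which proves (ii).

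Under (ii), slow variation and (15) give (i) with $c_N=\theta$. In both cases, dividing the two limits in (15) proves the studentized statement.

*Positive definite kernels.* Under (i), Lemma 3 and (7) give $U_N-\theta=L(h)+o_P(\tau_N)$. Together with (ii), this proves (iii).

Conversely, assume (iii). The term $L(h)$ is the mean of $N$ i.i.d. non-constant variables, each formed from $\lambda_a$ observations of every sample $a$. Their law is in the domain of attraction of the normal law, so $\sqrt N\tau_N$ is slowly varying (Feller, 1971, §XVII.5). Thus $\tau$ is a scale, and Lemma 1 gives (F). Lemma 3 and (7) again give $U_N-\theta=L(h)+o_P(\tau_N)$, which proves (i). ∎
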